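\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\def\R{\mathbb{R}}
\def\HH{\mathfrak{H}}
\def\cP{\mathcal{P}}
\def\sS{\mathscr{S}}
\def\sM{\mathscr{M}}
\def\tv{d_{\rm TV}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf Exact confidence intervals for the Hurst parameter\\[2pt] of a self-similar process of unknown law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract}: We construct non-asymptotic confidence intervals for the Hurst parameter that are valid for all self-similar processes living in the first $q$ Wiener chaoses. The kernels and the scale are unknown, and the increments need not be stationary or ergodic. With $n$ observations, the length is $O_P(n^{-1/4})$ at fractional Brownian motion and at every Hermite process of order $p\leq q$. We prove that this rate is optimal whenever $p<q$, even if validity is only required for processes with stationary and mixing increments. Without a bound on $q$, the optimal length is of order $1/\log n$.
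\medskip

\noindent{\bf Key words}: Anti-concentration; Exact confidence intervals; Hermite processes; Hurst parameter; Malliavin calculus; Wiener chaos.
\medskip

\noindent{\bf 2020 Mathematics Subject Classification}: 60G18; 60H07; 62G15; 62M09.}

\section{Introduction}

Let $X=\{X_t:t\geq0\}$ be a self-similar process with Hurst parameter $H\in(0,1)$. Thus $\{X_{ct}\}$ and $\{c^HX_t\}$ have the same finite-dimensional distributions for every $c>0$; see \cite{PT} for background. We always assume $P(X_1=0)=0$, so that the law of $X$ determines $H$. This law is unknown, and $X$ is observed at the times $k/n$, $k=0,\ldots,n$, for a fixed $n$.

Write $\cP_q$ for the sum of the Wiener chaoses of orders $0,\ldots,q$ of an isonormal Gaussian process. Let $\sS_q$ be the class of all self-similar processes such that $X_t\in\cP_q$ for every $t$. Let $\sM_q\subset\sS_q$ consist of those whose increments are stationary and mixing, in the sense of ergodic theory. The class $\sM_1$ is the family of fractional Brownian motions. For $q\geq2$, the class $\sM_q$ is infinite-dimensional. It contains the Rosenblatt process and the Hermite and generalized Hermite processes of order at most $q$ \cite{BaiTaqqu,MO}. Finally, $\sM_\infty=\bigcup_q\sM_q$, and $\sS_\infty$ is the class of all self-similar processes. A random interval computed from the observations is {\sl honest} on a class, at level $1-\alpha$, if it contains $H$ with probability at least $1-\alpha$ for every process of the class.

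\smallskip

The aim of this paper is to build honest intervals on these classes and to find how short they can be. Choose integers $m\geq1$ and $\lambda\geq2$ with $\lambda^2(m+1)\leq n$, and set
\begin{equation}\label{Sj}
S_j=\frac1m\sum_{k=0}^{m-1}\big(X_{(k+2)\lambda^j/n}-2X_{(k+1)\lambda^j/n}+X_{k\lambda^j/n}\big)^2,\qquad j=0,1,2,
\end{equation}
\begin{equation}\label{slope}
\widehat H=\frac{\log(S_2/S_0)}{4\log\lambda},\qquad \kappa=\left|\frac{S_1^2}{S_0S_2}-1\right|.
\end{equation}
The statistic $\widehat H$ is the usual estimator based on the slope of a log--log plot, as in \cite{IL}, while $\kappa$ measures the curvature of the plot. We show that, in a finite sum of chaoses, {\sl the observed curvature controls the error of the slope}: with probability at least $1-\alpha$, one has $|\widehat H-H|\leq C(q,\alpha)\sqrt\kappa$, for an explicit constant. At fractional Brownian motion this gives an interval of length of order $n^{-1/4}$, and we prove that no honest interval does better. The optimal lengths at fractional Brownian motion are as follows.
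\begin{center}
\begin{tabular}{l|ccc}
honesty required on & $\sM_1$ & $\sM_q$ or $\sS_q$, $2\leq q<\infty$ & $\sM_\infty$ or $\sS_\infty$\\ \hline
optimal length & $n^{-1/2}$ & $n^{-1/4}$ & $1/\log n$
\end{tabular}
\end{center}
The first entry is known \cite{BC,BF}. The other two are proved here. They also hold at Hermite processes of any order $p<q$.

\smallskip

Exact confidence intervals for $H$ were introduced by Breton, Nourdin and Peccati \cite{BNP}, for a fractional Brownian motion with known scale and $H\leq H^*<1$. Breton and Coeurjolly \cite{BC} removed these two restrictions, and Kubilius and Melichov \cite{KM} treated other Gaussian models. This line of work rests on concentration inequalities for Gaussian quadratic forms \cite{NV}, which need a bound on the correlations. For non-Gaussian processes, the literature mostly gives limit theorems inside a specified family; see e.g. \cite{Assaad,BT,TV}. The rate and the limit law of the quadratic variation then depend on the kernel, so these theorems give no error bar when the kernel is unknown. To our knowledge, no nontrivial confidence interval, exact or asymptotic, was known to be valid on $\sM_2$. The exponent $1/4$ is familiar from Li's honest confidence balls in regression \cite{Li}, and it has a similar cause: what can be estimated at rate $n^{-1/2}$ is the square of the error.

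\smallskip

Section \ref{S2} contains the inequality on which our intervals rest. In Section \ref{S3} we state the main results and prove the upper bounds. The lower bounds are proved in Section \ref{S4}.

\section{An anti-concentration inequality for polynomials}\label{S2}

Recall that $\cP_d$ is the closure in $L^2$ of the polynomials of degree at most $d$ in finitely many of the underlying Gaussian variables. Products of elements of $\cP_d$ and $\cP_{d'}$ belong to $\cP_{d+d'}$, and the $L^r$ and Malliavin--Sobolev norms are all equivalent on $\cP_d$; see \cite{Nbook}. For $\alpha\in(0,1)$, put
$$K(q,\alpha)=\frac1\alpha\left(\frac{128\,q}{\alpha}\right)^{4q}.$$

\begin{thm}\label{key}
Let $V_0,V_1,V_2\in\cP_{2q}$ have the same second moment. Then, with probability at least $1-\alpha$,
$$(V_0-V_2)^2\leq4K(q,\alpha)\,|V_1^2-V_0V_2|.$$
\end{thm}

\noindent{\bf Proof.} Set $F=(V_0-V_2)^2$ and $G=V_1^2-V_0V_2\in\cP_{4q}$. The assumption gives $E(F)=2E(G)\leq2E|G|$. Take $t=2/\alpha$ and $d=4q$. By Markov's inequality and Lemma \ref{small} below, outside an event of probability at most $2/t=\alpha$,
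$$F\leq tE(F)\leq2tE|G|\leq2t(16dt)^d|G|=4K(q,\alpha)|G|.\eqno\qedsymbol$$

The next statement is an inequality of Carbery--Wright type \cite{CW}, with the explicit constants that come from the work of Nazarov, Sodin and Volberg \cite{NSV}.

\begin{lemma}\label{small}
If $G\in\cP_d$, $d\geq2$ and $t>1$, then $P\big(|G|<(16dt)^{-d}E|G|\big)\leq1/t$. In particular, a nonzero element of $\cP_d$ is almost surely nonzero.
\end{lemma}

\noindent{\bf Proof.} By approximation and Fatou's lemma, we may assume that $G$ is a nonconstant polynomial in a finite standard Gaussian vector. Then $|G|$ has no atoms, and \cite[Section 2]{NSV} (see also \cite[Theorem 2]{Fra}) gives
$$P\big(|G|>(4t)^dc\big)\leq P(|G|>c)^t,\qquad c>0,\ t>1.$$
Choose $M$ with $P(|G|>M)=1/e$. Taking $c=M$ and integrating, we get $E|G|\leq4^d(1+d!)M\leq(4d)^dM$. Taking $c=(4t)^{-d}M$, we get $P(|G|\leq c)\leq1-e^{-1/t}\leq1/t$. \qed

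\section{Main results}\label{S3}

Our first result is the confidence interval announced in the Introduction.

\begin{thm}\label{interval}
Fix $q\geq1$ and $\alpha\in(0,1)$, and define $\widehat H$ and $\kappa$ by (\ref{Sj})--(\ref{slope}). For every $X\in\sS_q$, with probability at least $1-\alpha$, the parameter $H$ belongs to
$$I(n)=\left[\widehat H-\frac{{\rm arsinh}\sqrt{K(q,\alpha)\,\kappa}}{2\log\lambda},\ \widehat H+\frac{{\rm arsinh}\sqrt{K(q,\alpha)\,\kappa}}{2\log\lambda}\right].$$
\end{thm}

To discuss optimality, we recall the Hermite processes. Let $W$ be an isonormal process over the real Hilbert space $\HH$ of those $f\in L^2(\R;\mathbb C)$ with $f(-\xi)=\overline{f(\xi)}$, and let $I_p$ be its multiple Wiener--It\^o integral. The Hermite process of order $p$ is
\begin{equation}\label{herm}
Z^H_t=I_p\left(\int_0^te^{is(\xi_1+\cdots+\xi_p)}ds\ \prod_{j=1}^p|\xi_j|^{\frac{1-H}p-\frac12}\right),
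\end{equation}
where $H\in(0,1)$ if $p=1$ and $H\in(\frac12,1)$ if $p\geq2$. It belongs to $\sM_p$. The cases $p=1$ and $p=2$ are fractional Brownian motion and the Rosenblatt process.

Fix $p$, and write $P_{H,\sigma}$ for the law of $(\sigma Z^H_{k/n})_{1\leq k\leq n}$, where $\sigma>0$. Fix a compact rectangle $\Theta$ of parameters $(H,\sigma)$ with nonempty interior; it may be arbitrarily small. For a class $\mathscr C$, the smallest median length compatible with honesty is
$$L_n(\mathscr C)=\inf\Big\{\ell:\ \mbox{some interval $J$, honest on $\mathscr C$ at level $1-\alpha$, has }\inf_\Theta P_{H,\sigma}(|J|\leq\ell)\geq\tfrac12\Big\}.$$
Clearly $L_n(\sM_q)\leq L_n(\sS_q)$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays bounded away from $0$ and $\infty$ as $n\to\infty$.

\begin{thm}\label{main}
Fix $\alpha\in(0,\frac14)$.
\begin{enumerate}
\item[\rm(i)] For every finite $q$, there is an explicit interval $J(n)$, honest on $\sS_q$ for every $n$, whose length is $O_P(n^{-1/4})$ at every Hermite process of order at most $q$. If $p<q<\infty$, then
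$$L_n(\sM_q)\asymp L_n(\sS_q)\asymp n^{-1/4}.$$
\item[\rm(ii)] If $p<q<\infty$, there are $c,C>0$, depending only on $p,q,\Theta$, such that for all small $\alpha$,
$$c\,\alpha^{-(q-p-1)/2}\leq\liminf_{n\to\infty}n^{1/4}L_n(\sM_q)\leq\limsup_{n\to\infty}n^{1/4}L_n(\sS_q)\leq C\alpha^{-2q-1/2}.$$
\item[\rm(iii)] There is an explicit interval $J^*(n)$, honest on $\sS_\infty$ for every $n\geq2$, whose length is $O_P(1/\log n)$ at every self-similar process. Moreover,
$$L_n(\sM_\infty)\asymp L_n(\sS_\infty)\asymp1/\log n.$$
\end{enumerate}
\end{thm}

\begin{remark}
\begin{enumerate}
\item The intervals $I(n)$ and $J(n)$ do not change when $X$ is multiplied by a constant. They use no a priori bound $H^*$. Neither $J(n)$ nor $J^*(n)$ depends on $p$ or $\Theta$.
\item The length of $I(n)$ adapts to the unknown dependence structure. Let $v^2={\rm Var}(S_0)/E(S_0)^2$. If $v\to0$, Chebyshev's inequality gives $\kappa=O_P(v)$, so that $|I(n)|=O_P(\sqrt v/\log\lambda)$. In all cases, Markov's inequality and Lemma \ref{small} show that $S_j/E(S_j)$ and its inverse are bounded in probability, so that $\kappa=O_P(1)$. The choice $m=1$, $\lambda=\lfloor\sqrt{n/2}\rfloor$ therefore gives $|I(n)|=O_P(1/\log n)$ uniformly on $\sS_q$.
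\item The constant $K(q,\alpha)$ has not been optimized, and it is too large for use with realistic sample sizes. Part (ii) shows that its form cannot be avoided: the length must involve a power of $1/\alpha$ whose exponent is linear in $q$.
\item Part (iii) shows that a polynomial rate is impossible unless a bound on the order is known. When $q=p$, we prove the upper bound $n^{-1/4}$ but do not claim that it is optimal.
\end{enumerate}
\end{remark}

\noindent{\bf Proof of Theorem \ref{interval}.} We have $X_0=0$ and $\|X_{2t}-2X_t\|_2\geq(2-2^H)\|X_t\|_2>0$ for $t>0$. Hence $S_j>0$ almost surely, by Lemma \ref{small}. The three sums (\ref{Sj}) have the same number of terms, so self-similarity shows that the variables $V_j=\lambda^{-2jH}S_j\in\cP_{2q}$ have the same law. Dividing the inequality of Theorem \ref{key} by $4V_0V_2$, we obtain
$$\sinh^2\big(2(\widehat H-H)\log\lambda\big)\leq K(q,\alpha)\,\kappa$$
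with probability at least $1-\alpha$. \qed

\medskip

From now on, the constants $C$ depend only on $p,q,\Theta$, and the symbols $O_P$ and $o_P$ are uniform on $\Theta$. For $p\geq2$, the fluctuations of $S_j/E(S_j)$ can be much larger than $n^{-1/2}$. We cancel the slow terms by Richardson extrapolation; a related correction of the quadratic variation appears in \cite{TV}. For a polynomial $w(z)=\sum_iw_iz^i$, set
$$S_w(\Delta)=\frac1m\sum_{k=0}^{m-1}\sum_iw_i\big(X_{(k+2^{i+1})\Delta}-2X_{(k+2^i)\Delta}+X_{k\Delta}\big)^2.$$

\begin{lemma}\label{var}
Let $X=Z^H$, and let $w$ have degree at most $2p-2$ and coefficients in $[-1,1]$. Then $E(S_w(1))=c_Hw(4^H)$, where $c_H=(4-4^H)E[(Z_1^H)^2]$, and ${\rm Var}(S_w(1))\to0$ uniformly as $m\to\infty$. If $w$ vanishes at the points $z_l=4^{H+l(1-H)/p}$, $1\leq l\leq p-1$, then ${\rm Var}(S_w(1))\leq C/m$.
\end{lemma}

\noindent{\bf Proof.} The covariance of $Z^H$ is that of a fractional Brownian motion, which gives the mean. If $p=1$, the second differences are Gaussian with correlations $O(k^{2H-4})$, and the result follows.

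Let $p\geq2$, $\gamma=2(1-H)/p$ and $\phi={\bf1}_{(1,2]}-{\bf1}_{(0,1]}$. The process $Z^H$ is the integral of the $p$th Wick power of a generalized Gaussian process whose covariance is a multiple of $|s-t|^{-\gamma}$. By the diagram formula (see \cite{PT}), the covariance at lag $k$ of the stationary sequence averaged in $S_w(1)$ is a linear combination, with bounded coefficients, of the integrals
$$\iint\big(|k+s'-s|\,|k+t'-t|\big)^{-j\gamma}\big(|k+t'-s|\,|k+s'-t|\big)^{-(l-j)\gamma}\,\nu_l(ds,dt)\,\nu_l(ds',dt').$$
Here $1\leq l\leq p$, $0\leq j\leq l$, and
$$\nu_l(ds,dt)=\sum_iw_i\,\phi(2^{-i}s)\phi(2^{-i}t)\,|s-t|^{-(p-l)\gamma}\,ds\,dt.$$
These signed measures have bounded support and bounded variation, since $p\gamma<1$. For large $k$, the integrand is $k^{-2l\gamma}(1+O(1/k))$, so the integral equals $k^{-2l\gamma}\big(\nu_l(\R^2)^2+O(1/k)\big)$. This tends to $0$, which proves the first claim on the variance. By scaling, $\nu_l(\R^2)$ is a multiple of $w(z_l)$ for $l<p$. Also $\nu_p(\R^2)=0$, because $\int\phi=0$. Under the last assumption of the lemma, the covariances are therefore $O(k^{-1-2\gamma})$, which is summable. \qed

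\medskip

\noindent{\bf Proof of the upper bounds in Theorem \ref{main}(i)--(ii).} Let $m=\lfloor n/4\rfloor-4^q$ and $K=K(q,\alpha/q)$. If $m<1$, take $J(n)=[0,1]$. Otherwise, for $1\leq r\leq q$ and $h\in[0,1]$, put
$$w_{r,h}(z)=\prod_{l=1}^{r-1}\big(z-4^{h+l(1-h)/r}\big)^2,\qquad V_j=V_j(r,h)=4^{-jh}S_{w_{r,h}}(2^j/n),\quad j=0,1,2.$$
These quantities only involve observed values. Let $\mathcal A_r$ be the set of those $h\in[0,1]$ for which $(V_0-V_2)^2\leq4K|V_1^2-V_0V_2|$, and define
$$J(n)=\mbox{convex hull of }\mathcal A_1\cap\cdots\cap\mathcal A_q.$$
If $X\in\sS_q$, the three variables $V_j(r,H)$ belong to $\cP_{2q}$ and have the same law. Theorem \ref{key} and a union bound show that $J(n)$ is honest on $\sS_q$.

Now let $X=\sigma Z^H$ be of order $p\leq q$. We may take $\sigma=1$. Set $\mu=c_Hw_{r,h}(4^H)$ and $\widetilde V_j=(n/2^j)^{2H}S_{w_{r,h}}(2^j/n)$. For each $j$, the family $\widetilde V_j$, indexed by $(r,h)$, has the law of the family $S_{w_{r,h}}(1)$. We claim that
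\begin{equation}\label{det}
h\in\mathcal A_r\mbox{ and }\mu\neq0\quad\Longrightarrow\quad(h-H)^2\leq25K\vartheta,\quad\mbox{where }\vartheta=\max_j|\widetilde V_j/\mu-1|.
\end{equation}
Indeed, with $x=h-H$, the condition $h\in\mathcal A_r$ reads $(4^x\widetilde V_0-4^{-x}\widetilde V_2)^2\leq4K|\widetilde V_1^2-\widetilde V_0\widetilde V_2|$. If $\vartheta\leq1$, this gives $2|x|-5\vartheta\leq\sqrt{24K\vartheta}$, whence (\ref{det}). If $\vartheta>1$, there is nothing to prove.

For $r=1$ we have $w_{r,h}=1$. Lemma \ref{var} and (\ref{det}) give $\sup_{h\in\mathcal A_1}|h-H|=o_P(1)$. We may thus restrict $h$ to a small neighborhood of $H$, on which $c_Hw_{p,h}(4^H)\geq1/C$.

Next take $r=p$. Write $w_{p,h}=w^{(1)}+w^{(2)}$, where $w^{(2)}$ is the Lagrange interpolant of $w_{p,h}$ at $z_1,\ldots,z_{p-1}$ (zero if $p=1$). The roots of $w_{p,h}$ are double, so the coefficients of $w^{(2)}$ are $O((h-H)^2)$. The polynomial $w^{(1)}$ is a combination, with bounded coefficients, of the polynomials $z^i\prod_l(z-z_l)$, $0\leq i<p$, which do not depend on $h$. By Lemma \ref{var},
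$$\vartheta\leq O_P(n^{-1/2})+o_P(1)(h-H)^2,$$
where the two random terms depend neither on $h$ nor on $\alpha$. Insert this into (\ref{det}) and absorb the last term. With probability tending to one, $|J(n)|\leq\sqrt K\,O_P(n^{-1/4})$. Since $\sqrt K=C\alpha^{-2q-1/2}$, both upper bounds follow. \qed

\medskip

\noindent{\bf Proof of the upper bound in Theorem \ref{main}(iii).} We use Lamperti's transformation and a quantitative form of Poincar\'e recurrence. Let $N=\lfloor\log_2n\rfloor$, and let $\pi_k=2^{-|k|}/3$ for $k\in\mathbb Z$, so that $\sum\pi_k=1$. Set
$$Y_j(h)=\log|X_{2^{N-j}/n}|+jh\log2,\qquad k^*=\lfloor Y_0\rfloor;$$
note that $Y_0$ does not depend on $h$. Let $J^*(n)$ be the convex hull of the set of $h\in[0,1]$ such that
\begin{equation}\label{rec}
\#\{0\leq j<N:\lfloor Y_j(h)\rfloor=k^*\}>\alpha\pi_{k^*}N.
\end{equation}
The sequence $Y_j=Y_j(H)$, $j\geq0$, is stationary. Let $\Omega_{i,k}$ be the event that $\lfloor Y_i\rfloor=k$ and that $\lfloor Y_j\rfloor=k$ for at most $\alpha\pi_kN$ indices $j\in[i,i+N)$. At most $\alpha\pi_kN$ of the events $\Omega_{0,k},\ldots,\Omega_{N-1,k}$ can occur together, as one sees by considering the first that occurs. By stationarity, $P(\Omega_{0,k})\leq\alpha\pi_k$. Summing over $k$ proves honesty.

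Given $\epsilon>0$, choose $M$ with $P(|Y_0|>M)\leq\epsilon$, put $a=\alpha2^{-M-1}/3$, and choose $M'$ with $P(|Y_0|>M')\leq\epsilon a/3$. These choices can be made independently of $n$, since $2^N/n\in(\frac12,1]$. With probability at least $1-2\epsilon$, we have $|Y_0|\leq M$, and $|Y_j|>M'$ for at most $aN/3$ indices $j<N$. On this event, if $N$ is large and $h$ satisfies (\ref{rec}), some $j\geq aN/3$ has $|Y_j(h)|\leq M+1$ and $|Y_j(H)|\leq M'$. Hence
$$|h-H|\leq\frac{3(M+M'+1)}{aN\log2}.$$
This bound is uniform over any family for which $\log|X_1|$ is tight. By Lemma \ref{small}, it is uniform on $\Theta$. \qed

\section{Proof of the lower bounds}\label{S4}

Put $u(\xi)=\frac1p\sum_{j=1}^p\log|\xi_j|$. For a function $a:\R\to\R$, let $Z^H[a]$ be the process obtained by multiplying the kernel in (\ref{herm}) by $a(u(\xi))$. An exponential factor shifts the Hurst parameter: $Z^H[e^{xu}]=Z^{H-x}$. In contrast, an independent stationary random factor preserves it. We shall use a stationary factor that varies at a small speed $\varepsilon$. Near the sampling frequency, it is an exponential with a random exponent of order $\varepsilon$, up to an error of order $\varepsilon^2$. We first show that such an error cannot be detected when $\varepsilon^2\sqrt n$ is small.

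\subsection{Two estimates in total variation}

We use the notation of \cite{Nbook}, and write $D_eF=\langle DF,e\rangle_\HH$. Malliavin nondegeneracy of a fixed number of Hermite increments is proved in \cite{Mol}, and localized integration by parts is a standard tool for comparing laws \cite{BaC}. The point of the next lemma is that its constant does not depend on the dimension $n$.

\begin{lemma}\label{stab}
Let $p\geq2$ and $F=(Z^H_k-Z^H_{k-1})_{1\leq k\leq n}$. For every vector $R=(R_1,\ldots,R_n)$ of elements of $\cP_p$,
$$\tv(F,F+R)\leq C\Big(\sum_{j=1}^nE(R_j^2)\Big)^{1/2}.$$
\end{lemma}

\noindent{\bf Proof.} {\it Step 1: directions that move a single increment.} Let $\gamma=2(1-H)/p$. For a real $g\in C_c^\infty(\R)$, define $e_g\in\HH$ by
$$e_g(\xi)=\frac{|\xi|^{(1-\gamma)/2}}{2\pi}\int g(t)e^{it\xi}dt.$$
Then $\|e_g\|^2\leq C\int(g^2+g'^2)$. By Fourier inversion, for $l\leq p$,
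\begin{equation}\label{der}
D_{e_{g_1}}\cdots D_{e_{g_l}}F_k=\frac{p!}{(p-l)!}\,I_{p-l}\Big(\int_{k-1}^kg_1(s)\cdots g_l(s)\prod_{j=1}^{p-l}e^{is\xi_j}|\xi_j|^{\frac{\gamma-1}2}\,ds\Big).
\end{equation}
Fix $N=100p$ nonzero smooth functions $g_1,\ldots,g_N\geq0$ with disjoint compact supports in $(0,1)$, and let $e_{ki}=e_{g_i(\cdot-k+1)}$. All the translates have disjoint supports. Hence
\begin{equation}\label{bessel}
\Big\|\sum_{k,i}c_{ki}e_{ki}\Big\|^2\leq C\sum_{k,i}c_{ki}^2\qquad\mbox{and, by duality,}\qquad\sum_{k,i}\langle f,e_{ki}\rangle^2\leq C\|f\|^2.
\end{equation}
By (\ref{der}), $D_{e_{ki}}F_j=0$ for $j\neq k$. Put $G_{ki}=D_{e_{ki}}F_k$ and $G_k=(G_{ki})_{i\leq N}$.

Fix $k$, and condition on the restriction of $W$ to the orthogonal complement of $e_{k1},\ldots,e_{kN}$. The remaining component of $W$ is $\sum_it_ie_{ki}$, where $(t_i)$ is a Gaussian vector whose covariance is the inverse of the Gram matrix of the $e_{ki}$. Its density is bounded by $C$, by (\ref{bessel}). In these coordinates, $D_{e_{ki}}=\partial/\partial t_i$. By (\ref{der}), $G_{ki}$ is a polynomial in $t_i$ alone, of degree $p-1$, with leading coefficient $p\int g_i^p>0$. The set $\{t_i:|G_{ki}|\leq x\}$ thus has Lebesgue measure at most $Cx^{1/(p-1)}$. It follows that
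$$P(|G_k|\leq x)\leq Cx^{N/(p-1)},\qquad\mbox{so that}\qquad E|G_k|^{-100}\leq C.$$
Consequently, the variables $\omega_{ki}=G_{ki}/|G_k|^2$ satisfy $\|\omega_{ki}\|_{1,32}\leq C$. The vectors $v_k=\sum_i\omega_{ki}e_{ki}$ satisfy $\langle DF_j,v_k\rangle={\bf1}_{\{j=k\}}$.

\smallskip

{\it Step 2: the perturbation.} Let $r_j=\|R_j\|_2$ and $r^2=\sum r_j^2$. We may assume $r\leq1$. Define a random matrix by $M_{jk}=\langle DR_j,v_k\rangle=\sum_i\omega_{ki}D_{e_{ki}}R_j$. By H\"older's inequality, the equivalence of norms on $\cP_p$, and (\ref{bessel}),
$$\sum_k\|M_{jk}\|_{1,16}^2\leq C\sum_{k,i}\|D_{e_{ki}}R_j\|_2^2\leq CE\|DR_j\|^2\leq Cr_j^2.$$
Set
$$T_j^2=R_j^2+\|DR_j\|^2+\sum_k\big(M_{jk}^2+\|DM_{jk}\|^2\big),\qquad T^2=\sum_jT_j^2.$$
Minkowski's inequality gives $\|T_j\|_{16}\leq Cr_j$ and $\|T\|_{16}\leq Cr$.

Let $\chi=\chi_0(\|M\|_{\rm HS}^2)$, where $\chi_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,\frac18]$ and vanishes on $[\frac14,\infty)$. Then $E(1-\chi)\leq Cr^2$ and $\|D\chi\|\leq CT$. For $t\in[0,1]$, put $y=\chi({\rm Id}+tM)^{-1}R$, with $y=0$ where $\chi=0$. The inverse has operator norm at most $2$ on the support of $\chi$. Hence $|y|\leq2T$ and $\|Dy\|\leq C(T+T^2)$. Inserting these bounds into the identity $y_j=\chi R_j-t\sum_kM_{jk}y_k$, we obtain
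$$|y_j|+\|Dy_j\|\leq CT_j(1+T^2),\qquad\mbox{so that}\qquad\|y_j\|_{1,4}\leq Cr_j.$$
By (\ref{bessel}), the $\HH$-valued variable $U=\sum_ky_kv_k$ satisfies
$$\|U\|_{1,2}^2\leq C\sum_{k,i}\|y_k\omega_{ki}\|_{1,2}^2\leq Cr^2.$$
By construction, $\langle D(F_j+tR_j),U\rangle=\chi R_j$ for every $j$.

\smallskip

{\it Step 3: integration by parts.} Let $D^*$ be the divergence operator. For $\varphi\in C_c^\infty(\R^n)$ with $|\varphi|\leq1$,
$$\Big|\frac d{dt}E[\chi\,\varphi(F+tR)]\Big|=\big|E\langle D[\varphi(F+tR)],U\rangle\big|=\big|E[\varphi(F+tR)\,D^*U]\big|\leq\|U\|_{1,2}\leq Cr.$$
We conclude by integrating over $t\in[0,1]$ and using $E(1-\chi)\leq Cr^2$. \qed

\begin{lemma}\label{comp}
Let $p\geq1$. There is $\eta>0$, depending only on $p$ and $\Theta$, with the following property. If $(H,\sigma)\in\Theta$ and $|b(u)-1|\leq\delta e^{\eta|u|}$ for all $u$, then the law of the observations of $\sigma Z^H[b(\cdot-\log n)]$ is within total variation distance $C\delta\sqrt n$ of $P_{H,\sigma}$.
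\end{lemma}

\noindent{\bf Proof.} By scaling, it suffices to compare the first $n$ unit increments of $Z^H[b]$ and $Z^H$. Suppose first that $p\geq2$, and choose $\eta$ so that $H\pm\eta$ stays in a compact subset of $(\frac12,1)$. Each unit increment of $Z^H[b-1]$ has second moment at most
$$\delta^2\big(E[(Z_1^{H-\eta})^2]+E[(Z_1^{H+\eta})^2]\big)\leq C\delta^2,$$
and Lemma \ref{stab} applies.

Now let $p=1$. Choose $\eta$ with $\sup_\Theta|2H-1|+4\eta<1$, and assume, as we may, that $\delta\leq1$. The increments of $Z^H[b]$ are Gaussian and stationary, with spectral density
$$f_b(x)=|e^{ix}-1|^2\sum_{j\in\mathbb Z}|x+2\pi j|^{-1-2H}\,b^2(\log|x+2\pi j|).$$
On $[-\pi,\pi]$, the function $f=f_1$ is comparable to $|x|^{1-2H}$, and $g=f_b/f-1$ satisfies $|g(x)|\leq C\delta|x|^{-2\eta}$. Let $\Gamma_b$ and $\Gamma$ be the two covariance matrices, and let $M=\Gamma^{-1/2}\Gamma_b\Gamma^{-1/2}-{\rm Id}$. If $\|M\|_{\rm HS}\leq\frac12$, the relative entropy $\frac12\big({\rm tr}\,M-\log\det({\rm Id}+M)\big)$ is at most $\|M\|_{\rm HS}^2$. By Pinsker's inequality, the total variation distance is therefore at most $2\|M\|_{\rm HS}$ in all cases.

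The matrix $M$ represents multiplication by $g$, compressed to the span of $e^{ix},\ldots,e^{inx}$ in $L^2(f\,dx)$. Let $(\varphi_j)$ be an orthonormal basis of this span, and let $d_n(x)=\sum_{k=1}^ne^{ikx}$. Every $\varphi$ in the span equals $(2\pi)^{-1}d_n*\varphi$. By the Cauchy--Schwarz inequality,
$$\sum_j|\varphi_j(x)|^2=\sup_{\|\varphi\|=1}|\varphi(x)|^2\leq\int_{-\pi}^\pi\frac{|d_n(y)|^2}{f(x-y)}\,dy.$$
Since $\int_{-\pi}^\pi|d_n|^2=2\pi n$, we get
$$\|M\|_{\rm HS}^2\leq\sum_j\int_{-\pi}^\pi g^2|\varphi_j|^2f\leq C\delta^2n\,\sup_y\int_{-\pi}^\pi\frac{|x|^{1-2H-4\eta}}{f(x-y)}\,dx.$$
The orders of the two possible singularities in the last integral add up to at most $|2H-1|+4\eta<1$. The supremum is thus bounded by $C$. \qed

\subsection{Processes with a misleading slope}

Fix a point $(h,\sigma_0)$ in the interior of $\Theta$, and let $\varepsilon>0$. If $q<\infty$, let $A:\mathbb C\to\R$ be a polynomial of degree at most $q-p$ in the real and imaginary parts. If $q=\infty$, let $A$ be a bounded Borel function. For $z\in\mathbb C$, put
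$$a_z(u)=A\big(ze^{i\varepsilon(u-\log n)}\big),$$
and let $Q_z$ be the law of the observations of $Z^h[a_z]$. Let $\zeta$ be independent of $W$, with independent $N(0,1)$ real and imaginary parts.

The process $Z^h[a_\zeta]$ is self-similar with parameter $h$, but its increments are in general not ergodic. We shall approximate it by processes with mixing increments. A similar degeneration of long memory into an independent random factor was found in \cite{BaiTaqqu2}.

\begin{lemma}\label{crit}
Let $\Lambda\subset\mathbb C$ be a Borel set and let $\ell,\tau>0$ satisfy
\begin{equation}\label{cond}
P(\zeta\in\Lambda)\,\big(\tfrac12-\alpha-\tau\big)>\alpha.
\end{equation}
Suppose that, for each $z\in\Lambda$, there is $(H,\sigma)\in\Theta$ with $|H-h|>\ell$ and $\tv(Q_z,P_{H,\sigma})\leq\tau$. Then $L_n(\sM_q)\geq\ell$.
\end{lemma}

\noindent{\bf Proof.} {\it Step 1: approximation.} Assume first that $A$ is a polynomial of degree at most $d$, with $d\geq1$. Let $W',W''$ be independent copies of $W$. For $\beta,r>0$ and $s\in\R$, set
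$$\zeta^\beta(s,r)=W'(\phi_{s,r})+iW''(\phi_{s,r}),\qquad\phi_{s,r}(x)=\Big(\frac\beta{2r^\beta}\Big)^{1/2}e^{isx}|x|^{\frac{\beta-1}2}{\bf1}_{\{|x|\leq r\}}.$$
We have
$$\langle\phi_{s,r},\phi_{s',r'}\rangle=\beta(rr')^{-\beta/2}\int_0^{r\wedge r'}\cos((s-s')x)\,x^{\beta-1}dx.$$
Thus each $\zeta^\beta(s,r)$ has the law of $\zeta$. The law of the field is invariant under $(s,r)\mapsto(cs,r/c)$ and under multiplication by $e^{i\theta}$. The inner product tends to $1$ as $\beta\to0$, so $\zeta^\beta(s,r)-\zeta^\beta(0,1)\to0$ in $L^k$ for every $k$.

Write $\Sigma=\xi_1+\cdots+\xi_p$. Conditionally on $(W',W'')$, define
$$X^\beta_t=I_p\left(\int_0^te^{is\Sigma}A\Big(\zeta^\beta\big(s,\tfrac{|\Sigma|}{2d}\big)\,e^{i\varepsilon(u(\xi)-\log n)}\Big)ds\ \prod_{j=1}^p|\xi_j|^{\frac{1-h}p-\frac12}\right).$$
For fixed $\xi$, the factor $A(\cdots)$ is a stationary process in $s$. Its spectral measure has mass $E[A(\zeta)^2]$ and is carried by $[-|\Sigma|/2,|\Sigma|/2]$. The integral in $s$ therefore has second moment at most $E[A(\zeta)^2]\min(t^2,16\Sigma^{-2})$. This is integrable against $\prod_j|\xi_j|^{2(1-h)/p-1}d\xi$, whose image under $\Sigma$ is a multiple of $|x|^{1-2h}dx$.

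Hence $X^\beta_t$ is well defined, and it belongs to the space $\cP_{p+d}$ of $(W,W',W'')$. The invariances of $\zeta^\beta$ and the change of variables $(s,\xi)\mapsto(cs,\xi/c)$ show that $X^\beta$ is self-similar with parameter $h$. The increment $X^\beta_{t+v}-X^\beta_v$ is obtained from $X^\beta_t$ by multiplying the arguments of $W,W',W''$ by $e^{iv\xi}$. This flow is the time shift of three white noises, so the increments are stationary and mixing. By dominated convergence,
$$E\big|X^\beta_t-Z^h_t[a_{\zeta^\beta(0,1)}]\big|^2\to0\qquad\mbox{as }\beta\to0.$$

If $A$ is bounded, choose polynomials $A'$ with $E[(A-A')^2(\zeta)]\to0$. By rotation invariance, replacing $A$ with $A'$ changes $Z^h_t[a_\zeta]$ by a variable of second moment $E[(A-A')^2(\zeta)]\,E[(Z^h_t)^2]$. In both cases, $Z^h[a_\zeta]$ is a limit in finite-dimensional distributions of processes of $\sM_q$ with parameter $h$.

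\smallskip

{\it Step 2: testing.} Suppose that $J$ is honest on $\sM_q$ and that $P_{H,\sigma}(|J|\leq\ell)\geq\frac12$ on $\Theta$. Let $\mathcal N\subset\R^n$ be the set of observations for which $h\notin J$. Let $B$ be an independent fractional Brownian motion with parameter $h$, and let $\nu_\rho$ be the law of the observations of $\rho B$, $\rho>0$. Adding $\rho B$ to the processes of Step 1 keeps them in $\sM_q$. Since $\nu_\rho$ has a density, it also turns weak convergence of the observations into convergence in total variation. Therefore
\begin{equation}\label{level}
E\big[(Q_\zeta*\nu_\rho)(\mathcal N)\big]\leq\alpha.
\end{equation}
Let $z\in\Lambda$, with its associated $(H,\sigma)$. If $H\in J$ and $|J|\leq\ell$, then $h\notin J$. As $\sigma Z^H\in\sM_q$, this gives $P_{H,\sigma}(\mathcal N)\geq\frac12-\alpha$. Moreover, $P_{H,\sigma}*\nu_\rho\to P_{H,\sigma}$ in total variation as $\rho\to0$. This is clear for $p=1$, and follows for $p\geq2$ from Lemma \ref{stab} with deterministic $R$. Convolution contracts total variation, so
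$$\liminf_{\rho\to0}\,(Q_z*\nu_\rho)(\mathcal N)\geq\tfrac12-\alpha-\tau.$$
By Fatou's lemma, (\ref{level}) contradicts (\ref{cond}). \qed

\subsection{End of the proof of Theorem \ref{main}}

Suppose that $\psi_z(v)=\log A(ze^{iv})$ is defined and smooth near $v=0$. Put
$$H_z=h-\varepsilon\psi_z'(0),\qquad\sigma_z=A(z)\,n^{-\varepsilon\psi_z'(0)},\qquad b_z(u)=\frac{A(ze^{i\varepsilon u})}{A(z)}\,e^{-\varepsilon\psi_z'(0)u}.$$
Comparing the kernels, we find
\begin{equation}\label{ident}
Z^h[a_z]=\sigma_zZ^{H_z}[b_z(\cdot-\log n)].
\end{equation}

Let $A$ be a polynomial, and let $\Lambda$ be a compact set such that $(h,A(z))$ is interior to $\Theta$ for all $z\in\Lambda$. Take $\varepsilon=xn^{-1/4}$, with $x>0$ fixed. For large $n$, we have $(H_z,\sigma_z)\in\Theta$ on $\Lambda$. Since $b_z(0)=1$ and $b_z'(0)=0$, Taylor's formula gives
$$|b_z(u)-1|\leq\tfrac12|\psi_z''(0)|\,\varepsilon^2u^2+C'\varepsilon^3|u|^3e^{C'\varepsilon|u|},$$
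where $C'$ depends on $A$ and $\Lambda$. By (\ref{ident}) and Lemma \ref{comp}, uniformly on $\Lambda$,
$$\tv(Q_z,P_{H_z,\sigma_z})\leq C_0x^2|\psi_z''(0)|+o(1),$$
where $C_0$ depends only on $p$ and $\Theta$. Under (\ref{cond}), Lemma \ref{crit} therefore yields
\begin{equation}\label{final}
C_0x^2\max_\Lambda|\psi_z''(0)|<\tau\quad\Longrightarrow\quad\liminf_{n\to\infty}n^{1/4}L_n(\sM_q)\geq x\min_\Lambda|\psi_z'(0)|.
\end{equation}

\smallskip

{\it Lower bound in (i).} Let $\Lambda=\{|z|\leq R,\ |{\rm Im}\,z|\geq1/R\}$. Since $\alpha<\frac14$, condition (\ref{cond}) holds for $R$ large and $\tau$ small. Take $A(z)=\sigma_0(1+r\,{\rm Re}\,z)$, with $r>0$ so small that $(h,A(z))$ is interior to $\Theta$ on $\Lambda$. Then $\psi_z'(0)=-r\,{\rm Im}\,z/(1+r\,{\rm Re}\,z)$ does not vanish on $\Lambda$. It remains to apply (\ref{final}) with $x$ small.

\smallskip

{\it Lower bound in (ii).} Let $d=q-p$. The real homogeneous polynomials of degree $d$ are the functions $A(re^{i\theta})=r^dT(\theta)$, where $T$ is a real trigonometric polynomial with frequencies in $\{-d,-d+2,\ldots,d\}$. These $T$ form the solution space of a real linear differential equation of order $d+1$. We may thus prescribe $T(0),\ldots,T^{(d)}(0)$, and we choose $T(\theta)=\sigma_0e^\theta+O(\theta^{d+1})$. For $z=re^{i\theta}$ with $\theta$ small,
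$$\psi_z'(0)=1+O(\theta),\qquad\psi_z''(0)=O(|\theta|^{d-1}).$$
Fix a small $r_0$, and let $\Lambda=\{re^{i\theta}:|r-1|\leq r_0,\ |\theta|\leq c_1\alpha\}$, where $c_1=c_1(r_0)$ is such that $P(\zeta\in\Lambda)=8\alpha$. For small $\alpha$, the point $(h,A(z))$ is interior to $\Theta$ on $\Lambda$, and (\ref{cond}) holds with $\tau=\frac18$. We can then apply (\ref{final}) with $x=c\,\alpha^{-(d-1)/2}$.

\smallskip

{\it Lower bound in (iii).} Let $\arg z\in(-\pi,\pi]$ and $\Lambda=\{z\neq0:|\arg z|\leq\pi-\theta_0\}$. Choose $\theta_0>0$ and $\tau>0$ so small that (\ref{cond}) holds. Take
$$A(z)=\sigma_0e^{r\arg z},\qquad\varepsilon=\frac{\theta_0\eta}{2\log n}.$$
On $\Lambda$ we have $H_z=h-r\varepsilon$ and $\sigma_z=A(z)e^{-r\theta_0\eta/2}$. Thus $(H_z,\sigma_z)\in\Theta$ if $r>0$ is small and $n$ is large. Moreover, $b_z(u)=1$ for $|u|<(2/\eta)\log n$, and $0<b_z(u)\leq e^{2\pi r+r\varepsilon|u|}$ for all $u$. Hence $|b_z(u)-1|\leq Cn^{-1}e^{\eta|u|}$ for large $n$. By (\ref{ident}) and Lemma \ref{comp}, $\tv(Q_z,P_{H_z,\sigma_z})\leq Cn^{-1/2}\leq\tau$. Lemma \ref{crit} gives $L_n(\sM_\infty)\geq r\varepsilon/2$, which is a positive multiple of $1/\log n$. \qed

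\end{document}
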